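# Expressiveness and Completeness of Hypertransitions: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazda and Willemse determined which μ-calculus properties can always be proved with a finite Generalised Kripke Modal Transition System (GTS) under the standard inductive semantics. If Kripke Structures may have infinitely many initial states, these are exactly the satisfiable properties definable without least fixpoints. We give a short, self-contained proof that neither unfolds fixpoints nor compares sizes of abstractions. The result holds up to equivalence on Kripke Structures. The identity of sets of formulae printed in the original statement is false when read literally, and we replace it by an exact characterisation. We also give a short proof that GTSs are strictly more expressive than Kripke Modal Transition Systems.

## 1 Introduction

Abstraction lets a model checker verify a large or infinite system by inspecting a finite description of it. For branching-time properties, the description must record both what the system may do and what it must do. Two standard formalisms for this purpose are:

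1. *Kripke Modal Transition Systems* (KMTSs) [9], in which a must transition has a single target;
2. *Generalised Kripke Modal Transition Systems* (GTSs) [14], in which a must *hypertransition* has a set of alternative targets, as in the disjunctive systems of Larsen and Xinxin [12].

Gazda and Willemse [8] asked which classes of systems these formalisms can describe (*expressiveness*), and which formulae they can always prove with a finite model (*completeness*). They showed that GTSs are strictly more expressive than KMTSs [8, Theorem 1]. Their main result [8, Theorem 5] concerns Kripke Structures with arbitrarily many initial states. It says that, up to semantic equivalence, GTSs are complete for precisely the fragment $\mathcal L_\mu^\nu$ of the μ-calculus without least fixpoints. We reprove both theorems.

The original proof of the completeness theorem builds syntactic approximants of a formula, with a renaming scheme for bound variables. It then shows that the sizes of minimal abstractions are unbounded for formulae outside the fragment. The converse direction is quoted from [1].

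Our argument takes the least-fixpoint free formula from the abstraction, and never inspects the fixpoints of the given formula. If every model of $\varphi$ has a finite abstraction proving $\varphi$, a diagonal argument shows that one abstraction $M$ serves for all models. So $\varphi$ says "I refine $M$", and refinement is by definition a greatest fixpoint. The converse is a filtration, which we give in full.

The statement needs one correction. In [8] it is also displayed as an identity between the completeness set and the closure of $\mathcal L_\mu^\nu$ under equivalence. That equivalence is defined over GTSs, whereas the proof of [8, Lemma 1] obtains it over Kripke Structures. We show that the identity fails for either choice, even for satisfiable formulae. We prove the two inclusions that the original argument supports, which give the theorem as it is stated in words. Both follow from an exact description of the completeness set.

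**Related work.** Our tools are classical, and the contribution is the shorter route through them. Taking a disjoint union with infinitely many initial states comes from [8]. A single abstraction for all models of a formula is a *maximal model*, a notion studied for tree automata by Dams and Namjoshi [6]. The same authors showed that finite modal abstractions are incomplete in general [5].

Characteristic formulae for modal specifications go back to Larsen [11]. Beneš *et al.* [3] proved that finite disjunctive systems and equation systems with greatest fixpoints define the same classes of image-finite labelled transition systems. The equations in our Lemma 1 are essentially those of Fahrenberg, Legay and Traonouez [7], and we solve them by Bekić's elimination [2]. The reverse translation in [3] passes through a normal form and does not address the inductive semantics. We use filtration [4] instead; see [13] for filtration of fixpoint formulae.

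In the action-labelled setting, a choice between two actions separates disjunctive from ordinary modal systems [3]. That example does not transfer directly to KMTSs, where the target of a must transition can leave its label open.

**Outline.** Section 2 fixes the definitions. Section 3 treats expressiveness. Section 4, which is independent of Section 3, proves the completeness theorem and explains the correction. Section 5 concludes.

## 2 Preliminaries

Let $\mathsf{AP}$ be any set of atomic propositions, and let $\mathsf{Lit}$ consist of these and their negations.

**Definition 1.** A *GTS* is a tuple $M=\langle S,S^0,R^+,R^-,L\rangle$ with states $S$, initial states $S^0\subseteq S$, may transitions $R^-\subseteq S\times S$, must transitions $R^+\subseteq S\times 2^S$ and a labelling $L:S\to 2^{\mathsf{Lit}}$. No label contains both $p$ and $\neg p$, and $s\,R^+A$ implies $s\,R^-t$ for all $t\in A$.

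A *KMTS* is a GTS whose must targets are singletons. A *Kripke Structure* is a KMTS in which every label contains $p$ or $\neg p$ for each $p\in\mathsf{AP}$, and $s\,R^-t$ holds iff $s\,R^+\{t\}$. In that case we write $s\to t$. A GTS is *finite* if $S$ is finite; we say explicitly when this is required.

**Definition 2.** The formulae of the μ-calculus $\mathcal L_\mu$ are given by
$$\theta ::= \top\mid\bot\mid l\mid X\mid\theta\wedge\theta\mid\theta\vee\theta\mid\Box\theta\mid\Diamond\theta\mid\nu X.\theta\mid\mu X.\theta\qquad(l\in\mathsf{Lit}).$$
Those without $\mu$ form $\mathcal L_\mu^\nu$. Given a GTS and an environment $\eta$ mapping variables to sets of states, the *standard inductive semantics* assigns to $\theta$ the set $[\![\theta]\!]^\eta$ of states where it is true:
$$\begin{aligned}
[\![l]\!]^\eta&=\{s\mid l\in L(s)\}, \qquad [\![X]\!]^\eta=\eta(X),\\
[\![\Box\theta]\!]^\eta&=\{s\mid t\in[\![\theta]\!]^\eta\text{ whenever }s\,R^-t\},\\
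[\![\Diamond\theta]\!]^\eta&=\{s\mid s\,R^+A\text{ for some }A\subseteq[\![\theta]\!]^\eta\}.
\end{aligned}$$
The symbols $\top,\bot,\wedge,\vee$ denote $S,\emptyset,\cap,\cup$. The formulae $\nu X.\theta$ and $\mu X.\theta$ denote the greatest and least fixpoints of the monotone map $U\mapsto[\![\theta]\!]^{\eta[X:=U]}$.

The letters $\varphi,\psi,\chi$ stand for closed formulae. We write $s\models\varphi$ if $s\in[\![\varphi]\!]$, and $M\models\varphi$ if all initial states of $M$ satisfy $\varphi$. A formula is *satisfiable* if it is true at some state of some Kripke Structure. We shall not need the refutation half of the semantics.

**Definition 3.** A relation $H$ between the states of GTSs $N$ and $M$ is a *mixed simulation* if $s\,H\,m$ implies:

- (M1) $L(m)\subseteq L(s)$;
- (M2) if $s\,R^-s'$, then $m\,R^-m'$ for some $m'$ with $s'\,H\,m'$;
- (M3) if $m\,R^+A$, then $s\,R^+B$ for some $B$ each of whose elements is $H$-related to an element of $A$.

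We write $\le$ for the largest mixed simulation. Thus $s\le m$ iff (M1)–(M3) hold for $s,m$ with $\le$ in place of $H$. We write $N\le M$, and say that $N$ *refines* $M$, if every initial state of $N$ is below some initial state of $M$.

The following soundness property is standard, and is a requirement on every formalism in [8]. We include a proof to keep the paper self-contained.

**Proposition 1.** *If $s\le m$ and $m\models\varphi$, then $s\models\varphi$. Hence $N\le M\models\varphi$ implies $N\models\varphi$.*

**Proof.** Put ${\downarrow}U=\{s\mid s\le m\text{ for some }m\in U\}$. We show by induction on $\theta$ that ${\downarrow}[\![\theta]\!]_M^\zeta\subseteq[\![\theta]\!]_N^\eta$ whenever ${\downarrow}\zeta(X)\subseteq\eta(X)$ for all $X$. Literals, $\Box$ and $\Diamond$ are handled by (M1), (M2) and (M3). Constants, variables, $\wedge$ and $\vee$ are immediate.

For a fixpoint formula, let $f$ and $g$ be the maps that its body defines on $M$ and $N$. By induction, ${\downarrow}U\subseteq V$ implies ${\downarrow}f(U)\subseteq g(V)$. Taking $U=\nu f$ and $V={\downarrow}U$ gives $V\subseteq g(V)$, so ${\downarrow}\nu f\subseteq\nu g$. Taking $V=\mu g$ and the largest $U$ with ${\downarrow}U\subseteq V$ gives $f(U)\subseteq U$, so $\mu f\subseteq U$ and ${\downarrow}\mu f\subseteq\mu g$. ∎

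## 3 On the Expressiveness of Hypertransitions

The *concretisations* of an abstract state $m$ are the states $s$ of Kripke Structures with $s\le m$. Every KMTS is a GTS, so strictly greater expressiveness amounts to the following statement.

**Theorem 1.** *For every $\mathsf{AP}$, even the empty set, there is a state $g$ of a finite GTS such that no state of a KMTS, finite or infinite, has the same concretisations.*

**Proof.** All states that we construct carry one fixed label that decides every proposition. Consider the Kripke Structure
$$3\to2\to1\to0,\qquad v\to u,\qquad u\to1,\qquad u\to0.$$
The GTS consists of the part $2\to1\to0$ and a state $g$ with $g\,R^-1$, $g\,R^-2$ and $g\,R^+\{1,2\}$.

Clearly $2\le g$ and $3\le g$, while $0\not\le g$. Since $1\not\le0$ and $0\not\le1$, clause (M2) gives $u\not\le1$ and $u\not\le2$, and therefore $v\not\le g$.

Now let $m$ be a state of a KMTS with $2\le m$ and $3\le m$. If $m$ has no must transition, then $0\le m$. Otherwise, for every $m\,R^+\{t\}$, clause (M3) gives $1\le t$ and $2\le t$. The successors of $u$ are those of $1$ together with those of $2$, so $u\le t$. Thus $v\to u$ matches every must transition of $m$, and is matched by an accompanying may transition. Hence $v\le m$. In both cases $m$ has a concretisation that $g$ lacks. ∎

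## 4 Completeness

Throughout this section, the concrete structures are all Kripke Structures, including those with infinitely many initial states. As in the proof of [8, Theorem 5], satisfaction and refinement refer to whole structures.

**Definition 4.** The *completeness set* $\mathbf{compl}$ consists of the satisfiable formulae $\varphi$ such that, for every Kripke Structure $K\models\varphi$, there is a finite GTS $M$ with $K\le M\models\varphi$.

### 4.1 Finite GTSs and greatest fixpoints

We first write the definition of mixed simulation as a formula.

**Lemma 1.** *For every finite GTS $M$ with finite labels there is $\chi_M\in\mathcal L_\mu^\nu$ such that, for every GTS $N$, we have $N\models\chi_M$ iff $N\le M$.*

**Proof.** Take a variable $X_m$ for each state $m$ of $M$, and put
$$\delta_m=\bigwedge L(m)\ \wedge\ \Box\Big(\bigvee_{m\,R^-t}X_t\Big)\ \wedge\bigwedge_{m\,R^+A}\Diamond\Big(\bigvee_{t\in A}X_t\Big).$$
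Identify a relation $H$ from $N$ to $M$ with the environment $X_m\mapsto\{s\mid s\,H\,m\}$. The three parts of $\delta_m$ are then (M1)–(M3). So the mixed simulations are the solutions of the system $X_m\subseteq\delta_m$, and $\le$ is its greatest solution. It suffices to define the components of this solution by formulae $\chi_m\in\mathcal L_\mu^\nu$ that do not depend on $N$, and to set $\chi_M=\bigvee_{m\in S^0}\chi_m$.

This can be done for any system $X_i\subseteq\delta_i$ $(1\le i\le n)$ over $\mathcal L_\mu^\nu$ with free variables among the $X_i$. We use induction on $n$, the case $n=0$ being void. For fixed values of the other variables, $\gamma=\nu X_n.\delta_n$ is the largest value of $X_n$ satisfying the last inclusion. By monotonicity, values of $X_1,\dots,X_{n-1}$ therefore extend to a solution iff they solve $X_i\subseteq\delta_i[\gamma/X_n]$ $(i<n)$, and $\gamma$ is then the largest extension. Take $\chi_1,\dots,\chi_{n-1}$ for this smaller system, and let $\chi_n=\gamma[\chi_1/X_1,\dots,\chi_{n-1}/X_{n-1}]$. ∎

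In the other direction, we identify states that satisfy the same subformulae.

**Lemma 2.** *If $N$ is a GTS and $N\models\psi\in\mathcal L_\mu^\nu$, then $N\le M\models\psi$ for some finite GTS $M$.*

**Proof.** Rename variables so that each is bound only once in $\psi$. Going through the binders from the outside inwards, choose an environment $\eta$ on $N$ with $\eta(X)=[\![\nu X.\theta]\!]^\eta$ for every subformula $\nu X.\theta$. Then $X$, $\theta$ and $\nu X.\theta$ have the same value under $\eta$. The *type* $\tau(s)$ of a state $s$ is the set of subformulae and variables of $\psi$ that are true at $s$ under $\eta$.

The states of $M$ are the finitely many types. The types of initial states are initial, and
$$\begin{aligned}
&L(T)=T\cap\mathsf{Lit},\\
&T\,R^-\,T'\quad\text{iff}\quad\theta\in T'\text{ for all }\Box\theta\in T,\\
&T\,R^+\,\{T'\mid T\,R^-\,T'\text{ and }\theta\in T'\}\quad\text{for each }\Diamond\theta\in T.
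\end{aligned}$$
The graph of $\tau$ is a mixed simulation. Indeed, $L(\tau(s))\subseteq L(s)$, and $s\,R^-s'$ implies $\tau(s)\,R^-\tau(s')$. If $\Diamond\theta\in\tau(s)$, then $s\,R^+B$ for a set $B$ of may successors satisfying $\theta$, and their types lie in the corresponding must target. So $N\le M$.

Put $\zeta(X)=\{T\mid X\in T\}$. We show by induction on $\theta$ that $\theta\in T$ implies $T\in[\![\theta]\!]_M^\zeta$. Every case other than a fixpoint is immediate from the definitions. For $\nu X.\theta$, the types containing $X$, $\theta$ and $\nu X.\theta$ are the same, namely those in $\zeta(X)$. The induction hypothesis thus reads $\zeta(X)\subseteq[\![\theta]\!]_M^\zeta$, whence $\zeta(X)\subseteq[\![\nu X.\theta]\!]_M^\zeta$, as required.

Every initial type contains $\psi$, so $M\models\psi$. ∎

### 4.2 The completeness set of GTSs

We can now prove the main result.

**Theorem 2.** *For a satisfiable formula $\varphi$, the following are equivalent.*

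- (a) *$\varphi\in\mathbf{compl}$.*
- (b) *There is a single finite GTS $M\models\varphi$, with finite labels, that is refined by every Kripke Structure satisfying $\varphi$.*
- (c) *There is $\psi\in\mathcal L_\mu^\nu$ such that $\varphi$ implies $\psi$ on Kripke Structures and $\psi$ implies $\varphi$ on GTSs.*

**Proof.** (a)⇒(b). Deleting from the labels of $M$ the literals that do not occur in $\varphi$ preserves $K\le M\models\varphi$. So we need only consider finite GTSs labelled with literals of $\varphi$. List them, up to isomorphism, as $M_1,M_2,\dots$

For each $i$ choose a Kripke Structure $K_i\models\varphi$, taking one with $K_i\not\le M_i$ *if there is one*. Let $K$ be the disjoint union of the $K_i$, keeping all their initial states. Then $K\models\varphi$, so (a) gives an index $j$ with $K\le M_j\models\varphi$. In particular $K_j\le M_j$. By the choice of $K_j$, every Kripke Structure satisfying $\varphi$ refines $M_j$.

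(b)⇒(c). Take $\psi=\chi_M$ from Lemma 1. A Kripke Structure satisfying $\varphi$ refines $M$, and so satisfies $\psi$. A GTS satisfying $\psi$ refines $M$, and so satisfies $\varphi$ by soundness.

(c)⇒(a). If $K\models\varphi$, then $K\models\psi$. Lemma 2 gives a finite $M$ with $K\le M\models\psi$, and then $M\models\varphi$. ∎

Write $[\mathcal L_\mu^\nu]_{\mathrm{GTS}}$ for the set of satisfiable formulae that are equivalent on all GTSs to a formula of $\mathcal L_\mu^\nu$. Define $[\mathcal L_\mu^\nu]_{\mathrm{KS}}$ in the same way with Kripke Structures.

**Corollary 1** (the theorem of Gazda and Willemse). *We have*
$$[\mathcal L_\mu^\nu]_{\mathrm{GTS}}\ \subseteq\ \mathbf{compl}\ \subseteq\ [\mathcal L_\mu^\nu]_{\mathrm{KS}}.$$
*In particular, up to equivalence on Kripke Structures, the formulae for which GTSs are complete are exactly the satisfiable formulae of $\mathcal L_\mu^\nu$.*

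**Proof.** Every Kripke Structure is a GTS. So equivalence of $\varphi$ and $\psi$ on GTSs implies the condition in (c), which in turn implies their equivalence on Kripke Structures. ∎

### 4.3 The choice of equivalence

The identity displayed in [8, Theorem 5] equates $\mathbf{compl}$ with the closure of $\mathcal L_\mu^\nu$ under equivalence. It trivially needs a satisfiability proviso, because $\bot\notin\mathbf{compl}$. We now show that it remains false with this proviso, whichever of the two equivalences is meant. This subsection is not needed for the proofs above.

**Proposition 2.** *Both inclusions in Corollary 1 are strict.*

**Proof.** The formula $\mu X.\Box X$ is true exactly at the states with no infinite may path. Let $C$ be a Kripke Structure on $\mathbb N$ with transitions $n+1\to n$ and all states initial. Let $C^\circ$ be $C$ with its must transitions deleted.

Suppose that $C$ or $C^\circ$ refines a finite GTS $M$ with $k$ states. Let $m$ be an initial state of $M$ with $k\le m$, where $k$ is read as a state of the chain. By (M2), $m$ has a may path of $k$ steps. This path repeats a state, so
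$$m\not\models\mu X.\Box X.\tag{$*$}$$

*The second inclusion.* The formula $\varphi_1=(\mu X.\Box X)\vee(\nu Y.\Diamond Y)$ is equivalent to $\top$ on Kripke Structures, since a state either has an infinite path or has none. Suppose that $C\le M\models\varphi_1$ with $M$ finite. By $(*)$, $m\models\nu Y.\Diamond Y$. By soundness the state $k$ of $C$ then has an infinite path, which is false. So $\varphi_1\in[\mathcal L_\mu^\nu]_{\mathrm{KS}}\setminus\mathbf{compl}$.

*The first inclusion.* The formula $\varphi_2=\Diamond\top\vee\mu X.\Box X$ lies in $\mathbf{compl}$, as (c) holds with $\Diamond\top\vee\Box\bot$. Suppose that $\varphi_2$ agrees on finite GTSs with some $\psi\in\mathcal L_\mu^\nu$.

Each restriction of $C^\circ$ to $\{0,\dots,n\}$ satisfies $\varphi_2$, and hence $\psi$. The identity on $\{0,\dots,n\}$ is a mixed simulation from $C^\circ$ to this restriction, so $C^\circ\models\psi$ by soundness. Lemma 2 gives a finite $M$ with $C^\circ\le M\models\psi$, and hence $M\models\varphi_2$.

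No type in $C^\circ$ contains a formula $\Diamond\theta$, so the $M$ constructed in that lemma has no must transitions. Together with $(*)$, this shows that $m$ satisfies neither disjunct of $\varphi_2$, a contradiction. So $\varphi_2\in\mathbf{compl}\setminus[\mathcal L_\mu^\nu]_{\mathrm{GTS}}$. ∎

Corollary 1 and Proposition 2 also hold if equivalence on GTSs is taken to range over finite GTSs only. The step (c)⇒(a) applies the implication from $\psi$ to $\varphi$ only to a finite GTS, and the argument for $\varphi_2$ assumes only agreement on finite GTSs. Moreover, formulae that agree on finite Kripke Structures agree on all of them, because every satisfiable μ-calculus formula has a finite model [10].

## 5 Conclusions and future work

When infinitely many initial states are allowed, completeness of GTSs for a formula is a matter of expressiveness. It holds exactly when the models of the formula are the refinements of one finite GTS that proves it. The restriction to greatest fixpoints then comes directly from the definition of mixed simulation.

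Infinitely many initial states are needed only for the disjoint union in Theorem 2. With finitely many initial states the completeness set is strictly larger [8, Theorem 6], and our argument does not characterise it.
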